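\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gen}{\mathbb{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\rmd}{\mathrm{d}}

\begin{document}

\title{On the stopping sets of randomized Gauss--Markov bridges:\\ at most two boundaries, or infinitely many}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which terminal laws guarantee a simple rule for optimally stopping a conditioned Gauss--Markov process, whatever its coefficients. For laws with bounded posterior variances we obtain a dichotomy. If the law is a point mass, or has a density on a right half-line or on the whole line with convex logarithmic derivative, every time section of the stopping set is an interval. For every other law, some process with continuous coefficients has a section with infinitely many components in a bounded interval, and analytic coefficients give arbitrarily many. An analogous dichotomy holds among mean-reverting processes. In that class, the strong log-concavity condition of Azze and D'Auria is necessary, apart from point masses, for all processes to have a single upper boundary. If it fails for a non-degenerate law that is bounded above, infinitely many boundaries occur. Finally, continuous coefficients give only countably many components per section, whereas bounded coefficients with one discontinuity can produce any closed subset of a compact interval on which the drift has negative curvature. Both constructions apply to a two-point law.
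\end{abstract}

\noindent{\small\textbf{Keywords:} Optimal stopping; randomized bridge; Gauss--Markov processes; free boundary; total positivity.}

\section{Introduction}

Solving a finite-horizon Optimal Stopping Problem (OSP) usually begins by showing that stopping and continuation are separated by one curve, or by a few. Integral equations and regularity arguments for the Optimal Stopping Boundary (OSB) are built on this step. For a bridge with an uncertain endpoint, the shape of the OSB depends on two modeling choices: the unconditioned dynamics and the prior law of the endpoint. Which priors guarantee a simple rule for all dynamics, and how complicated can the rule be for the others?

The Brownian Bridge (BB) with a known endpoint has a single boundary \citep{Shepp}, and \cite{ADG} extended this to Gauss--Markov bridges. For a BB with a random endpoint, \cite{Leung} found several boundaries numerically. \cite{EV} proved that a two-point prior gives a disconnected stopping set, and that a monotone drift gives a single boundary. \cite{AD} replaced the Brownian Motion (BM) by an arbitrary Gauss--Markov Process (GMP), which defines the randomized Gauss--Markov Bridges (rGMBs). They obtained a single upper boundary when the GMP is mean-reverting and the standardized prior belongs to $SLC_1$, the class of densities that are log-concave relative to the standard normal one. These conditions are only sufficient, and the results do not say how many boundaries can appear without them.

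In this paper we determine how far such results can go, for priors with bounded posterior variances (Assumption \ref{asm}). We treat three classes of processes: all GMPs, the mean-reverting ones and the mean-repelling ones. For each class there is an exact criterion in terms of the skewness of the posterior. If it holds, all time sections of the stopping set are intervals. If it fails at one point, some process in the class has infinitely many boundaries accumulating at a finite point before the horizon (Corollary \ref{cor:dichotomy}). So a condition on the prior that yields finitely many boundaries for the whole class already yields at most two.

For arbitrary GMPs we identify the admissible priors explicitly (Proposition \ref{pr:score}). For mean-reverting GMPs we prove the converse of the single-boundary result of \cite{AD} (Proposition \ref{pr:slc}). The constant $1$ in $SLC_1$ cannot be raised, and mean reversion cannot be dropped, even if one asks only for finitely many boundaries. We also show that continuity of the coefficients rules out Cantor sets of stopping points, and that one discontinuity allows them (Propositions \ref{pr:cantor} and \ref{pr:countable}).

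Complicated free boundaries are known when the spatial form of the data can be chosen. Examples include the smooth obstacles of \cite{Schaeffer}, the kinked gains of \cite{DeAngelis}, the oscillating cost in a numerical example of \cite{GK}, and the planar sinks of \cite{Long}. That freedom is absent here. The prior is given, the drift is analytic in space and the gain is affine in space, so only two functions of time can be chosen. We use them to slide a tangent line along the graph of the drift, which turns oscillation in time into oscillation in space.

Several tools are borrowed. The martingale property of the drift is well known for the processes of \cite{Follmer}. The positive result uses total positivity \citep{Karlin}, and for the class of all GMPs it is akin to results on convexity of value functions \citep{Alvarez,Ekstrom}. The countability proof is a zero-counting argument in the tradition of \cite{Friedman} and \cite{Angenent}. Our description of the priors with convex drift is a one-sided analogue of the characterization of the Griffiths--Hurst--Sherman inequality by \cite{EMN} and \cite{EN}.

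Section \ref{sec:model} sets up the problem. Sections \ref{sec:two} and \ref{sec:infinite} prove the two halves of the dichotomy, and Section \ref{sec:cantor} deals with Cantor sets. Section \ref{sec:priors} translates the criterion into conditions on the prior and gives examples. Two auxiliary lemmas are proved in the Appendix.

\section{Randomized bridges and their stopping sets}\label{sec:model}

\subsection{Gauss--Markov processes as gain functions}

A GMP is the solution, from a deterministic initial point, of
\[
\rmd X_t=(\alpha(t)+\beta(t)X_t)\,\rmd t+\zeta(t)\,\rmd B_t,\qquad t\in[0,T],
\]
where $\alpha$, $\beta$ and $\zeta>0$ are continuous. After an increasing change of time $s=s(t)\in[0,1]$, we can write $X_t=G(s,Y_s)$, where $Y$ is a standard BM started at $0$ and
\begin{equation}\label{eq:gain}
G(s,y)=a_0(s)+a_1(s)y,\qquad a_1>0.
\end{equation}
Here $a_0,a_1\in C^1[0,1]$ and $a_1'$ has the sign of $\beta$ \citep[Section 2]{AD}. Conversely, every such $G$ comes from a GMP: take $T=1$, $X_0=a_0(0)$ and
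\begin{equation}\label{eq:coefficients}
\zeta=a_1,\qquad \beta=a_1'/a_1,\qquad \alpha=a_0'-\beta a_0.
\end{equation}

We call \eqref{eq:gain} a \emph{gain} whenever $a_0$ and $a_1$ are continuous. Throughout, $\Lambda$ is one of the sets $\R$, $[0,\infty)$, $(-\infty,0]$, its interior is $\Lambda^\circ$, and
\[
\cG_\Lambda:=\{\text{gains with } a_0,a_1\in C^1[0,1]\text{ and } -a_1'(s)\in\Lambda\text{ for all }s\}.
\]
These classes represent all GMPs, the mean-reverting ones ($\beta\le0$) and the mean-repelling ones ($\beta\ge0$), respectively.

\subsection{The random pinning point}

Let $\nu$ be a probability law on $\R$, the prior of the standardized terminal value $Y_1$. From now on, $Y_s$ is the sum of $sZ$ and an independent standard BB, where $Z\sim\nu$. Then $G(s,Y_s)$ is an rGMB. Let $\phi(\cdot\,;\theta,\gamma^2)$ be the normal density with mean $\theta$ and variance $\gamma^2$. For $s\in(0,1)$ put
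\[
\psi(s,y):=\int_\R\frac{\phi(z;y,1-s)}{\phi(z;0,1)}\,\nu(\rmd z),\qquad \mu:=\partial_y\ln\psi .
\]
Both functions are smooth and real-analytic in $y$, and $\partial_s\psi+\frac12\partial_{yy}\psi=0$.

We recall some facts from \citet[Section 2]{EV} and \citet[Section 2]{AD}. The process $Y$ is Markov, with transition density $\phi(y';y,s'-s)\psi(s',y')/\psi(s,y)$. In its own filtration it solves $\rmd Y_s=\mu(s,Y_s)\,\rmd s+\rmd B^\nu_s$ for a BM $B^\nu$. Given $Y_s=y$, the pinning point $Z_{s,y}$ has law proportional to
\begin{equation}\label{eq:posterior}
\exp\Big\{\frac{zy}{1-s}-\frac{sz^2}{2(1-s)}\Big\}\,\nu(\rmd z).
\end{equation}
Write $v_2$ and $v_3$ for the second and third central moments of $Z_{s,y}$. Differentiation gives
\begin{equation}\label{eq:drift}
\mu=\frac{\E[Z_{s,y}]-y}{1-s},\qquad
\partial_y\mu=\frac{v_2-(1-s)}{(1-s)^2},\qquad
\partial_{yy}\mu=\frac{v_3}{(1-s)^3}.
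\end{equation}
If $\mu(s,\cdot)$ is affine for one $s$, the cumulant generating function of $Z_{s,0}$ is quadratic. By \eqref{eq:posterior}, $\nu$ is then Gaussian or a point mass, and $\mu(s,\cdot)$ is affine for all $s$.

The following hypothesis is in force throughout the paper.

\begin{assumption}[Bounded posterior variances]\label{asm}
For every compact $S\subset(0,1)$, the variance of $Z_{s,y}$ is bounded on $S\times\R$.
\end{assumption}

The two papers just cited require this bound down to $s=0$. We do not need that, because we only start at positive times. Assumption \ref{asm} holds for all compactly supported priors. It also holds for all log-concave priors, whose posteriors \eqref{eq:posterior} are strongly log-concave with $v_2\le(1-s)/s$.

By \eqref{eq:drift}, $\mu$ is Lipschitz in $y$, uniformly for $s\in S$. Given its pinning point, $Y$ is a BB. Hence there is a constant $C_S$ such that
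\begin{equation}\label{eq:growth}
|\mu(s,y)|+\E_{s,y}\Big[\sup_{s\le s'\le1}|Y_{s'}|\Big]\le C_S(1+|y|),\qquad (s,y)\in S\times\R.
\end{equation}

\subsection{The optimal stopping problem}

For a gain $G$ and $s\in(0,1)$, let
\[
W(s,y):=\sup_{\sigma\le1-s}\E_{s,y}[G(s+\sigma,Y_{s+\sigma})],
\]
where $\sigma$ ranges over the stopping times of $(Y_{s+u})_u$. The stopping set is $\cD:=\{W=G\}$ and the continuation set is $\cC:=\{W>G\}$. We study their \emph{sections} $\cD_s,\cC_s\subset\R$ at times $s\in(0,1)$. The sections for the original process $X$ are increasing affine images of these. Replacing $G$ by $(G-a_0(1))/a_1(1)$ does not change $\cD$, so in all our examples one may arrange that $X_T$ itself has law $\nu$.

Let $\Gen:=\partial_s+\mu\partial_y+\frac12\partial_{yy}$. For $G\in\cG_\R$ we use the following standard facts (\citealp[Section 4]{AD}; see also \citealp[Theorem 2.5]{EV}, and \citealp{PS}). The function $W$ is continuous on $(0,1)\times\R$ and is a classical solution of $\Gen W=0$ in $\cC$. The process $W(s,Y_s)$ is a supermartingale, and a martingale up to the first entry into $\cD$.

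To study the section at a time $s_0\in(0,1)$, we write
\begin{equation}\label{eq:h}
m(y):=\mu(s_0,y),\qquad h(s,y):=y-(s-s_0)\mu(s,y),\qquad H:=a_0(s_0)+a_1(s_0)h.
\end{equation}
Note that $H(s_0,\cdot)=G(s_0,\cdot)$.

\begin{lemma}[A martingale matching the gain]\label{lm:martingale}
Started from $(s_0,y)$, the process $h(s,Y_s)$ is a continuous martingale on $[s_0,1)$. Moreover, for $0\le u\le 1-s_0$,
\begin{equation}\label{eq:wait}
\E_{s_0,y}[G(s_0+u,Y_{s_0+u})]=G\big(s_0+u,\,y+u\,m(y)\big).
\end{equation}
\end{lemma}

\begin{proof}
The mean of a BB is linear in time, so $\E_{s,y}[Y_{s'}]=y+(s'-s)\mu(s,y)$ for $s\le s'\le1$. This proves \eqref{eq:wait}. For $s'<1$, computing $\E_{s,y}[Y_1]$ by conditioning at time $s'$ gives
\[
\E_{s,y}[Y_{s'}+(1-s')\mu(s',Y_{s'})]=y+(1-s)\mu(s,y).
\]
Therefore $\E_{s,y}[\mu(s',Y_{s'})]=\mu(s,y)$, and so $\E_{s,y}[h(s',Y_{s'})]=h(s,y)$.
\end{proof}

\section{The case of at most two boundaries}\label{sec:two}

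Our criterion for the class $\cG_\Lambda$ is
\begin{equation}\tag{$\mathrm{S}_\Lambda$}\label{eq:S}
\partial_{yy}\mu(s,y)\ge0\quad\text{at every }(s,y)\in(0,1)\times\R\text{ with }\partial_y\mu(s,y)\in\Lambda .
\end{equation}
By \eqref{eq:drift}, $(\mathrm S_\R)$ says that no posterior is skewed to the left. Condition $(\mathrm S_{[0,\infty)})$ asks this only of the posteriors with variance at least $1-s$.

A function on $\R$ is \emph{quasi-convex} if all its sublevel sets are intervals, where intervals may be empty or unbounded. Maxima and pointwise limits preserve quasi-convexity. Sums need not, which is why we subtract the martingale $H$ from the gain instead of integrating $\Gen G$ along paths.

\begin{proposition}[Sufficient condition for interval sections]\label{pr:interval}
If \eqref{eq:S} holds and $G\in\cG_\Lambda$, then $(W-G)(s_0,\cdot)$ is quasi-convex for every $s_0\in(0,1)$. In particular, $\cD_{s_0}$ is an interval.
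\end{proposition}

\begin{proof}
We first show that $y\mapsto\mu(s,y)-\lambda y$ is quasi-convex for all $s\in(0,1)$ and $\lambda\in\Lambda$. Otherwise there are $y_1<y_2$ with $\partial_y\mu(s,y_1)>\lambda>\partial_y\mu(s,y_2)$. If $[\lambda,\infty)\subset\Lambda$, let $y_3$ be the first point after $y_1$ where $\partial_y\mu=\lambda$. The mean value theorem gives a point of $(y_1,y_3)$ that violates \eqref{eq:S}. If $(-\infty,\lambda]\subset\Lambda$, use the last such point before $y_2$ instead.

For $s_0<s<1$,
\[
(G-H)(s,y)=a_0(s)-a_0(s_0)+a_1(s_0)(s-s_0)\big(\mu(s,y)-\lambda_sy\big),
\qquad \lambda_s:=\frac{a_1(s_0)-a_1(s)}{a_1(s_0)(s-s_0)}\in\Lambda .
\]
Thus $(G-H)(s,\cdot)$ is continuous, quasi-convex and of linear growth. At $s=s_0$ it vanishes.

Let $W_n(y)$ be the value at $(s_0,y)$ when stopping is allowed only at the times $s_k=s_0+k(1-s_0)/n$, $0\le k\le n-1$. By Lemma \ref{lm:martingale} and backward induction, $W_n-G(s_0,\cdot)=U_0$, where
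\[
U_{n-1}=(G-H)(s_{n-1},\cdot),\qquad
U_k(y)=\max\big\{(G-H)(s_k,y),\ \E_{s_k,y}[U_{k+1}(Y_{s_{k+1}})]\big\}.
\]
By Lemma \ref{lm:tp} in the Appendix, every $U_k$ is quasi-convex. Finally, any stopping time can be rounded up to the grid and capped at its last point. Continuity of the paths, \eqref{eq:growth} and dominated convergence then give $W_n(y)\to W(s_0,y)$.
\end{proof}

\section{The case of infinitely many boundaries}\label{sec:infinite}

\subsection{A test for stopping points}

Fix $s_0\in(0,1)$ and a compact interval $J$, and recall \eqref{eq:h}. Formula \eqref{eq:wait} can certify that a point belongs to $\cC_{s_0}$. The next lemma does the same for $\cD_{s_0}$.

\begin{lemma}[Quartic test]\label{lm:test}
There exist $\delta_0\in(0,1-s_0)$ and $C_*>0$ with the following property. Let $\delta\in(0,\delta_0]$ and $F\subset J$. Let $G$ be a gain with $G(s_0,y)=y$ such that, for every $p\in F$,
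\begin{equation}\label{eq:test}
(G-h)(s_0+u,y)\le(y-p)^4-C_*u^2,\qquad u\in[0,\delta],\ y\in\R.
\end{equation}
Then there is $M>0$ such that $F\subset\cD_{s_0}$ for the gain $G(s,y)-\chi(s)$, whenever $\chi$ is continuous and
\begin{equation}\label{eq:chi}
\chi(s_0)=0,\qquad \chi\ge0\text{ on }[s_0,1],\qquad \chi\ge M\text{ on }[s_0+\delta,1].
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:growth}, there is $C_0$ with $|\mu(s,y)|\le C_0(1+|y-p|)$ for $p\in J$, $y\in\R$ and $s_0\le s\le(1+s_0)/2$. Take $\delta_0\le(1-s_0)/2$ with $C_0\delta_0\le1/2$.

Start $Y$ at $(s_0,p)$ and let $\tau\le\delta_0$ be a stopping time. Let $Y^*$ and $B^*$ be the suprema over $u\le\tau$ of $|Y_{s_0+u}-p|$ and $|B^\nu_{s_0+u}-B^\nu_{s_0}|$. Then $Y^*\le C_0\tau(1+Y^*)+B^*$, so $Y^*\le2C_0\tau+2B^*$. The Burkholder--Davis--Gundy inequality and $\tau\le1$ give a constant $C_*$, independent of $p$ and $\tau$, such that
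\begin{equation}\label{eq:bdg}
\E_{s_0,p}[(Y_{s_0+\tau}-p)^4]\le C_*\,\E_{s_0,p}[\tau^2].
\end{equation}

By \eqref{eq:growth} again, we can choose $M$ so that, for all $y\in\R$ and $p\in J$,
\begin{equation}\label{eq:tail}
\E_{s_0+\delta,y}\Big[\sup_{s_0+\delta\le s\le1}G(s,Y_s)\Big]-M\le h(s_0+\delta,y)+(y-p)^4-C_*\delta^2 .
\end{equation}
Let $p\in F$, let $\sigma\le1-s_0$ be a stopping time, and put $\tau=\sigma\wedge\delta$. Apply \eqref{eq:test} on $\{\sigma<\delta\}$. On $\{\sigma\ge\delta\}$, apply the Markov property and \eqref{eq:tail}. This gives
\[
\E_{s_0,p}[(G-\chi)(s_0+\sigma,Y_{s_0+\sigma})]
\le\E_{s_0,p}\big[h(s_0+\tau,Y_{s_0+\tau})+(Y_{s_0+\tau}-p)^4-C_*\tau^2\big].
\]
By Lemma \ref{lm:martingale} and \eqref{eq:bdg}, the right-hand side is at most $p$, the payoff for stopping at once.
\end{proof}

\subsection{Sliding a tangent along the drift}

Suppose now that $m''<0$ on $J$, and let $L_c(y):=m(c)+m'(c)(y-c)$ be the tangent to $m$ at $c$. We consider gains with $G(s_0,y)=y$ and
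\begin{equation}\label{eq:slide}
G(s_0+u,y)=y-u\,L_{c(u)}(y)-u^2w(u),\qquad u\in(0,\delta].
\end{equation}
Since $m$ lies below its tangents on $J$, waiting for a short time $u$ can pay only near $c(u)$. The function $w$ decides whether it does.

\begin{lemma}[Placing stopping and continuation points]\label{lm:slide}
There exist $\delta_1\in(0,\delta_0]$ and $K,R>0$ such that the following holds whenever $\delta\le\delta_1$, $c(u)\in J$ and $|w(u)|\le2K$ in \eqref{eq:slide}.
\begin{enumerate}
\item[(i)] Let $p\in J$. If each $u\in(0,\delta]$ satisfies $w(u)\ge K$ or $|c(u)-p|\ge R\sqrt u$, then \eqref{eq:test} holds, even with $\frac12(y-p)^4$ in place of $(y-p)^4$.
\item[(ii)] If $w(u)\le-K$ and $q=c(u)$, then $\E_{s_0,q}[G(s_0+u,Y_{s_0+u})]>q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\kappa>0$ and a compact interval $J'$, containing $J$ in its interior, on which $m''\le-2\kappa$. There is $A>0$ such that, for $p,c\in J$, $u\in[0,\delta_0]$ and $y\in\R$,
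\begin{equation}\label{eq:taylor}
\mu(s_0+u,y)-L_c(y)\le-\kappa(y-c)^2+Au+A(y-p)^4 .
\end{equation}
For $y\in J'$ this follows from Taylor's formula and the smoothness of $\mu$. For $y\notin J'$, the distance $|y-p|$ is bounded away from zero, so the quartic term dominates the others by \eqref{eq:growth}.

Choose $\delta_1\le\delta_0$, then $K$, then $R$, so that
\[
A\delta_1\le\tfrac14,\qquad K>\max\Big\{A+C_*,\ \max_J|m\,m'|\Big\},\qquad \min\{\kappa R^2/4,\ R^4/64\}\ge3K .
\]

(i) Write $c=c(u)$ and $w=w(u)$. By \eqref{eq:taylor},
\[
(G-h)(s_0+u,y)=u\big(\mu(s_0+u,y)-L_c(y)\big)-u^2w\le-\kappa u(y-c)^2+\tfrac14(y-p)^4+(A-w)u^2 .
\]
If $w\ge K$, the claim follows. Otherwise one of $|y-c|$ and $|y-p|$ is at least $R\sqrt u/2$, so that
\[
\kappa u(y-c)^2+\tfrac14(y-p)^4\ge3Ku^2 .
\]
Since $w\ge-2K$, we obtain $(G-h)(s_0+u,y)\le\frac12(y-p)^4+(A-K)u^2$, and the claim follows again.

(ii) By \eqref{eq:wait}, the expectation equals $q-u^2\big(m(q)m'(q)+w(u)\big)$, which exceeds $q$.
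\end{proof}

The coefficients of the gain \eqref{eq:slide} satisfy
\begin{equation}\label{eq:derivatives}
\begin{aligned}
-a_1'(s_0+u)&=m'(c)+uc'\,m''(c),\\
-a_0'(s_0+u)&=m(c)-c\,m'(c)-uc'\,c\,m''(c)+2uw+u^2w',
\end{aligned}
\end{equation}
where $c$, $w$ and their derivatives are evaluated at $u$.

\subsection{The dichotomy}

\begin{proposition}[Infinitely many boundaries]\label{pr:infinite}
Suppose that \eqref{eq:S} fails at some point with time coordinate $s_0$.
\begin{enumerate}
\item[(i)] There is a gain in $\cG_\Lambda$ for which $\cD_{s_0}$ has infinitely many components in a bounded interval. Its coefficients \eqref{eq:coefficients} are $\frac12$-H\"older on $[0,1]$ and smooth away from $s_0$, and $-\beta$ takes values in $\Lambda^\circ$.
\item[(ii)] For every $N$ there is a gain in $\cG_\Lambda$, with $a_0$ and $a_1$ polynomials, for which $\cD_s$ has at least $N$ components for all $s$ in an interval of positive length.
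\end{enumerate}
\end{proposition}

\begin{proof}
Near the point where \eqref{eq:S} fails, $m'$ is strictly decreasing. Moving that point slightly, we find $y_0$ and a compact interval $J$ centered at $y_0$ on which $m''<0$ and $m'\in\Lambda^\circ$.

(i) With $K$ and $R$ from Lemma \ref{lm:slide}, take in \eqref{eq:slide}
\[
c(u)=y_0+3R\sqrt u,\qquad w(u)=2K\cos(\ln u).
\]
Then $uc'=\frac32R\sqrt u$ and $2uw+u^2w'=2Ku\big(2\cos(\ln u)-\sin(\ln u)\big)$. By \eqref{eq:derivatives}, $a_0'$ and $a_1'$ are $\frac12$-H\"older up to $u=0$, and $-a_1'(s_0)=m'(y_0)\in\Lambda^\circ$. Choose $\delta\le\delta_1$ so small that $c\in J$, $a_1>0$ and $-a_1'\in\Lambda^\circ$ for $u\le\delta$.

Extend $a_0'$ and $a_1'/a_1$ by constants to the left of $s_0$, and smoothly to the right of $s_0+\delta$, keeping $-a_1'/a_1$ in $\Lambda^\circ$. Integrating, we obtain a gain $G\in\cG_\Lambda$ with the stated regularity.

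Consider the integers $k$ for which $u_k:=e^{-k\pi}\le\delta/2$, and put
\[
p_k:=c(u_k),\qquad I_k:=\{c(u'):|\ln(u'/u_k)|\le\pi/3-1\}.
\]
The points $p_k$ decrease to $y_0$, and $I_k\subset J$ is a neighborhood of $p_k$. For odd $k$ we have $w(u_k)=-2K$, so Lemma \ref{lm:slide}(ii) gives
\begin{equation}\label{eq:odd}
\E_{s_0,p_k}[G(s_0+u_k,Y_{s_0+u_k})]>p_k .
\end{equation}
Now let $k$ be even and $p=c(u')\in I_k$. If $w(u)<K$, then $|\ln(u/u_k)|>\pi/3$, and hence $|\ln(u'/u)|>1$. Consequently,
\[
|c(u)-p|=3R\sqrt u\,\big|1-\sqrt{u'/u}\big|\ge3(1-e^{-1/2})R\sqrt u\ge R\sqrt u .
\]
So Lemma \ref{lm:slide}(i) applies to every point of $F:=\bigcup_{k\text{ even}}I_k$.

Apply Lemma \ref{lm:test} with a smooth $\chi$ that vanishes on $[0,s_0+\delta/2]$. For the gain $G-\chi$ we get $F\subset\cD_{s_0}$, while \eqref{eq:odd} is unaffected. Thus the points $p_k$ lie alternately in $\cD_{s_0}$ and $\cC_{s_0}$.

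(ii) Keep $2N-1$ consecutive indices $k$, starting with an even one. For $\varepsilon\in(0,\frac12]$, choose polynomials $\tilde a_i$ with $\tilde a_i(s_0)=a_i(s_0)$ and $|\tilde a_i'-a_i'|\le\varepsilon$ on $[0,1]$. With $C_J:=2+\max_{p\in J}|p|$, set
\[
\tilde G(s,y):=\tilde a_0(s)+\tilde a_1(s)y-\varepsilon C_J(s-s_0).
\]
For $p\in J$ we have $1+|y|\le C_J+(y-p)^4$. Hence $(\tilde G-G)(s_0+u,y)\le\frac12(y-p)^4$ for $u\in[0,\delta]$. By Lemma \ref{lm:slide}(i), $\tilde G$ satisfies \eqref{eq:test} for all $p\in F$.

Note also that $\Gen G(s_0,p_k)=m(p_k)-L_{y_0}(p_k)<0$. Fix $\varepsilon$ so small that $\tilde G\in\cG_\Lambda$ and that, for the retained indices, $\tilde G$ satisfies this inequality and (for odd $k$) \eqref{eq:odd}. Let $M$ be given by Lemma \ref{lm:test} for $\tilde G$. The polynomial $\chi(s)=M((s-s_0)/\delta)^n$ satisfies \eqref{eq:chi}, and $\chi(s_0+u_k)\le M2^{-n}$. For large $n$, the polynomial gain $\hat G:=\tilde G-\chi$ therefore has $p_k\in\cC_{s_0}$ for the retained odd $k$. For the retained even $k$ it has $I_k\subset\cD_{s_0}$ and $\Gen\hat G(s_0,p_k)<0$.

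It remains to see that this pattern persists just before $s_0$. For odd $k$ this holds because $\cC$ is open. Let $p=p_k$ with $k$ even. Choose $r,\eta>0$ so that $[p-r,p+r]\subset I_k$ and $\Phi:=\hat G+\eta(y-p)^2$ satisfies $\Gen\Phi\le0$ on $[s_0-r,s_0]\times[p-r,p+r]$. By continuity, there is $r'\in(0,r]$ such that $W\le\Phi$ on $[s_0-r',s_0]\times\{p\pm r\}$.

Start from $(s,p)$ with $s\in[s_0-r',s_0]$. Let $\tau$ be the first time at which the process enters $\cD$ or hits $p\pm r$. Then $s+\tau\le s_0$ and
\[
W(s,p)=\E_{s,p}[W(s+\tau,Y_{s+\tau})]\le\E_{s,p}[\Phi(s+\tau,Y_{s+\tau})]\le\Phi(s,p)=\hat G(s,p).
\]
Hence $p\in\cD_s$.
\end{proof}

Propositions \ref{pr:interval} and \ref{pr:infinite} together give the main result.

\begin{corollary}[At most two boundaries, or infinitely many]\label{cor:dichotomy}
Let $\nu$ satisfy Assumption \ref{asm}, and let $\Lambda$ be $\R$, $[0,\infty)$ or $(-\infty,0]$. The following are equivalent:
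\begin{enumerate}
\item[(i)] condition \eqref{eq:S} holds;
\item[(ii)] for every $G\in\cG_\Lambda$, every section $\cD_s$ is an interval;
\item[(iii)] for every $G\in\cG_\Lambda$, every section $\cD_s$ has finitely many components;
\item[(iv)] the number of components of $\cD_s$ is bounded over all $s\in(0,1)$ and all polynomial gains in $\cG_\Lambda$.
\end{enumerate}
\end{corollary}

\begin{remark}
In Proposition \ref{pr:infinite}(i), finitely many graphs of functions of time cannot cover the OSB in any neighborhood of $(s_0,y_0)$. \citet[Remark 1]{AD} name the lack of a representation by graphs as the main obstacle to studying the OSB, and the example shows that no finite representation exists in general. We do not claim that the exponent $\frac12$ is optimal, and we leave open whether smooth coefficients can give infinitely many components in a bounded interval.
\end{remark}

\section{Cantor sets and the continuity of the coefficients}\label{sec:cantor}

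In the preceding proof, $c(u)$ converges as $u\downarrow0$, which makes the coefficients continuous. If instead it sweeps $J$ infinitely often, the section can be prescribed on all of $J$.

\begin{proposition}[Arbitrary closed sets]\label{pr:cantor}
Let $J$ be a compact interval on which $\partial_{yy}\mu(s_0,\cdot)<0$ and $\partial_y\mu(s_0,\cdot)\in\Lambda^\circ$. For every closed $F\subset J$ there is a gain, with $a_0$ and $a_1$ Lipschitz, such that
\[
\cD_{s_0}\cap J=F .
\]
On $[0,1]\setminus\{s_0\}$, its coefficients \eqref{eq:coefficients} are bounded and smooth, and $-\beta\in\Lambda^\circ$.
\end{proposition}

\begin{proof}
Write $J=[y_0-r,y_0+r]$. By Whitney's theorem, there is a smooth $d\ge0$ whose zero set is $F$. After scaling, $|d'|\le1$ on $J$. Let $\Theta:\R\to[-K,K]$ be smooth, equal to $K$ on $(-\infty,1]$ and to $-K$ on $[2,\infty)$. For $\omega>0$, take in \eqref{eq:slide}
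\[
c(u)=y_0+r\sin(\omega\ln u),\qquad w(u)=\Theta\Big(\frac{d(c(u))}{R\sqrt u}\Big).
\]
Then $|uc'|\le r\omega$ and $w'=O(u^{-3/2})$, so the derivatives \eqref{eq:derivatives} are bounded. For small $\omega$ and $\delta$ we also have $a_1>0$ and $-a_1'\in\Lambda^\circ$. Extend the gain to $[0,1]$ as before, using any constant of $\Lambda^\circ$ for $-a_1'/a_1$, and $a_0=0$, to the left of $s_0$.

If $p\in F$ and $w(u)<K$, then $|c(u)-p|\ge d(c(u))>R\sqrt u$. So Lemma \ref{lm:slide}(i) applies to $p$. If $q\in J\setminus F$, then $c(u)=q$ for arbitrarily small $u$, and $w(u)=-K$ once such a $u$ is small enough. So Lemma \ref{lm:slide}(ii) applies to $q$ with some $u\le\delta/2$. Lemma \ref{lm:test}, with a smooth $\chi$ vanishing on $[0,s_0+\delta/2]$, completes the proof.
\end{proof}

The discontinuity at $s_0$ cannot be avoided when $F$ is a Cantor set. With continuous coefficients, boundaries can accumulate only at isolated points, as in Proposition \ref{pr:infinite}.

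\begin{proposition}[Countability under continuous coefficients]\label{pr:countable}
Let $G\in\cG_\R$ and $s_0\in(0,1)$. Every bounded interval contains only finitely many accumulation points of the boundary of $\cD_{s_0}$. In particular, $\cD_{s_0}$ has at most countably many components.
\end{proposition}

\begin{proof}
The function $f(y):=\Gen G(s_0,y)=a_0'(s_0)+a_1'(s_0)y+a_1(s_0)m(y)$ is real-analytic. If $f\equiv0$, then $m$ is affine, so $(\mathrm S_\R)$ holds and Proposition \ref{pr:interval} applies. Assume therefore that the zeros of $f$ are isolated. Differentiating \eqref{eq:wait} at $u=0$ shows that $\{f>0\}\subset\cC_{s_0}$.

We claim that if $f<0$ on $I=[y_-,y_+]$ and $y_\pm\in\cC_{s_0}$, then $\cC_{s_0}\cap I$ has finitely many components. The claim implies the proposition. Indeed, an accumulation point must then be a zero of $f$, or the infimum or supremum of $\cC_{s_0}\cap O$ for some component $O$ of $\{f<0\}$.

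Put $U:=W-H$. As $u\downarrow0$, we have $(G-H)(s_0+u,y)/u\to f(y)$ uniformly on $I$. Hence there is $s_1\in(s_0,1)$ such that
\[
G<H\ \text{ on }(s_0,s_1]\times I,\qquad U>0\ \text{ on the sides }[s_0,s_1]\times\{y_\pm\}.
\]
Let $Q:=[s_0,s_1]\times I$ and $P:=Q\cap\{U>0\}$. Then $P\subset\cC$, and the section of $P$ at $s_0$ is $\cC_{s_0}\cap I$. The claim follows from three facts.

\emph{The section of $P$ at $s_1$ has finitely many components.} The zeros of $U(s_1,\cdot)$ in $I$ belong to $\cC_{s_1}$. In $\cC$ we have $\Gen U=0$, so $\psi U$ solves the backward heat equation, and $U$ is analytic in $y$ there. If the zeros accumulated, $U(s_1,\cdot)$ would vanish on a whole component of $\cC_{s_1}\cap I$, and so at its endpoints. But each endpoint is either $y_\pm$, where $U>0$, or a stopping point, where $U=G-H<0$.

\emph{Every component of $P$ reaches time $s_1$.} A component that does not must also avoid the two sides. Start the process inside it. The process leaves the component by time $s_1$, at a point where $U=0$, and it stays in $\cC$ until then. The martingale property gives $U=0$ at the starting point, a contradiction.

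\emph{Distinct components of $\cC_{s_0}\cap I$ lie in distinct components of $P$.} Otherwise a path $\Gamma\subset P$ joins $(s_0,y_1)$ to $(s_0,y_3)$, where $y_1<y_2<y_3$ and $U(s_0,y_2)=0$. Start the process at $(s_0,y_2)$ and run it until it reaches a side of $Q$ or time $s_1$. The endpoints of its graph alternate with those of $\Gamma$ on $\partial Q$, so the two curves meet. Stopping the supermartingale $U(s,Y_s)$ on $\Gamma$ gives $U(s_0,y_2)>0$, a contradiction.
\end{proof}

\section{Explicit conditions on the prior}\label{sec:priors}

The density of $Y_s$ is $\varrho_s=\phi(\cdot\,;0,s)\psi(s,\cdot)$, and $Y_s\to Z$ as $s\uparrow1$. We use the following known fact (\citealp[Proposition 2]{CS}; see also \citealp{SW}). If laws with log-concave densities on $\R$ converge weakly, and the limit is not a point mass, then the limit has a log-concave density and the densities converge almost everywhere.

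\subsection{Arbitrary coefficients}

We say that a law has a \emph{convex score} if it has a density equal to $e^{\ell}$ on $(z_*,\infty)$ and to zero elsewhere, where $z_*\in[-\infty,\infty)$, $\ell\in C^1(z_*,\infty)$ and $\ell'$ is convex. Examples are the normal laws, the normal laws truncated from below, and the gamma laws with shape parameter at least one.

\begin{proposition}[Priors with interval sections for all GMPs]\label{pr:score}
Condition $(\mathrm S_\R)$ holds if and only if $\nu$ is a point mass or has a convex score.
\end{proposition}

\begin{proof}
A point mass has an affine drift. If $\nu$ has a convex score, so does every posterior \eqref{eq:posterior}. Lemma \ref{lm:skew} in the Appendix and \eqref{eq:drift} then give $(\mathrm S_\R)$.

Conversely, assume $(\mathrm S_\R)$, and suppose that $\nu$ is not a point mass. Take $s_n\uparrow1$ and put $\ell_n:=\ln\varrho_{s_n}$. The function $\ell_n'(y)=\mu(s_n,y)-y/s_n$ is convex. It is also non-increasing, since otherwise it would tend to $+\infty$ as $y\to\infty$ and $\varrho_{s_n}$ would not be integrable. So $\varrho_{s_n}$ is log-concave. Hence $\nu$ has a log-concave density $e^\ell$ on an interval $(z_*,z^*)$, and $\varrho_{s_n}$ converges to this density almost everywhere on $\R$.

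By concavity, $\ell_n\to\ell$ locally uniformly on $(z_*,z^*)$, and $\ell_n'\to\ell'$ almost everywhere there. Being convex, the $\ell_n'$ then converge locally uniformly. Thus $\ell$ is $C^1$ and $\ell'$ is convex.

Suppose that $z^*<\infty$. Choose three points of $(z_*,z^*)$, and a fourth point beyond $z^*$ at which $\ell_n\to-\infty$. The third divided difference of $\ell_n$ at these points tends to $-\infty$. This contradicts $\ell_n'''\ge0$.
\end{proof}

\subsection{Mean-reverting coefficients}

Write $\nu\in SLC_{\gamma^2}$ if $\nu$ has a density whose ratio to $\phi(\cdot\,;0,\gamma^2)$ is log-concave.

\begin{proposition}[Necessity of strong log-concavity]\label{pr:slc}
The following are equivalent:
\begin{enumerate}
\item[(i)] $\nu$ is a point mass or belongs to $SLC_1$;
\item[(ii)] $\partial_y\mu\le0$ on $(0,1)\times\R$;
\item[(iii)] for every $G\in\cG_{[0,\infty)}$ there is $b:(0,1)\to[-\infty,\infty]$ with $\cD_s=\{y:y\ge b(s)\}$ for all $s$.
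\end{enumerate}
Suppose that these conditions fail, and that $\nu$ either has support bounded above or is symmetric and not Gaussian. Then some GMP with $\beta<0$ has a section with infinitely many components.
\end{proposition}

\begin{proof}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are proved in \citet[Section 5]{AD}.

Assume (ii). Then $\psi(s,\cdot)$ and $\varrho_s$ are log-concave. Unless $\nu$ is a point mass, it has a log-concave density, and the ratio of that density to $\phi(\cdot\,;0,1)$ is the almost-everywhere limit of $\psi(s_n,\cdot)$ for $s_n\uparrow1$. This gives (i).

If (ii) fails, there are $s_0$, points $p<q$ and a number $\theta$ with $m(p)<\theta<m(q)$. Take $G(s,y)=y-\theta(s-s_0)$. By continuity and \eqref{eq:growth}, there are $\eta,A>0$ such that, for all small $u\ge0$ and all $y$,
\[
(G-h)(s_0+u,y)=u\big(\mu(s_0+u,y)-\theta\big)\le u\big(A(y-p)^4-\eta\big).
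\]
Thus \eqref{eq:test} holds for small $\delta$. Apply Lemma \ref{lm:test} with a smooth $\chi$ vanishing near $s_0$. The gain $G-\chi\in\cG_{[0,\infty)}$ has $p\in\cD_{s_0}$, while $q\in\cC_{s_0}$ by \eqref{eq:wait}. So (iii) fails.

For the last assertion, by Proposition \ref{pr:infinite} it suffices to rule out $(\mathrm S_{[0,\infty)})$. Suppose that it holds, and take $(s,y_1)$ with $\partial_y\mu(s,y_1)>0$. Then $\partial_y\mu(s,\cdot)$ is positive and non-decreasing on $[y_1,\infty)$. If the support of $\nu$ is bounded above, this contradicts \eqref{eq:drift}, which gives $\mu(s,y)\to-\infty$ as $y\to\infty$.

If $\nu$ is symmetric about some point, then $\varrho_s$ and $\partial_y\mu(s,\cdot)=(\ln\varrho_s)''+1/s$ are symmetric too. The latter is then positive near $-\infty$, hence non-decreasing on $\R$, hence a positive constant. This makes $\nu$ Gaussian.
\end{proof}

\subsection{The two-point prior}

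Let $\nu=(\delta_{-1}+\delta_1)/2$, as in the numerical examples of \cite{EV} and \cite{AD}. Then
\[
\mu(s,y)=\frac{\tanh(y/(1-s))-y}{1-s}.
\]
We have $\partial_{yy}\mu<0$ for $y>0$, and $\partial_y\mu>0$ for $|y|<(1-s)\operatorname{artanh}\sqrt s$. So, at any prescribed time $s_0\in(0,1)$, some mean-reverting GMP has infinitely many boundaries. With bounded coefficients that are discontinuous only at $s_0$, the set $\cD_{s_0}\cap J$ can be any closed subset of any compact interval $J\subset(0,\infty)$. For instance, $\cD_{1/2}\cap[1,2]$ can be the middle-thirds Cantor set of $[1,2]$.

\subsection{Truncated Gaussian and exponential priors}

Let $\gamma^2>1$, and let $\nu$ be the law $\mathcal N(0,\gamma^2)$ conditioned on $[-1,1]$. It belongs to $SLC_{\gamma^2}$ but not to $SLC_1$. By Proposition \ref{pr:slc}, some mean-reverting GMP has infinitely many boundaries, so the constant $1$ cannot be raised. The same conclusion holds for every uniform prior.

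A normal prior conditioned on $[0,\infty)$ has a convex score. It gives at most two boundaries for every variance and every GMP. Its mirror image behaves differently. The standard normal law conditioned on $(-\infty,0]$ belongs to $SLC_1$, so it gives one boundary whenever $\beta\le0$. However, it violates $(\mathrm S_\R)$ by Proposition \ref{pr:score}. Since $\partial_y\mu\le0$, it also violates $(\mathrm S_{(-\infty,0]})$, and some GMP with $\beta>0$ has infinitely many boundaries. Thus mean reversion cannot be dropped.

Finally, the intervals in Proposition \ref{pr:interval} need not be half-lines. For the standard exponential prior, the posterior \eqref{eq:posterior} is a normal law with mean $(y-1+s)/s$ conditioned on $[0,\infty)$. Hence $m(y)\ge\max\{-y/(1-s_0),\,(y-1)/s_0\}$. Fix $p$ and $\theta>m(p)$, and take the gain $G-\chi$ from the proof of Proposition \ref{pr:slc}. Its section $\cD_{s_0}$ contains $p$ and lies in the bounded set $\{m\le\theta\}$.

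\section*{Appendix}

\begin{lemma}[Preservation of quasi-convexity]\label{lm:tp}
Let $0<s<s'<1$. If $f$ is continuous, quasi-convex and of linear growth, so is $g(y):=\E_{s,y}[f(Y_{s'})]$.
\end{lemma}

\begin{proof}
Continuity and linear growth follow from the Lipschitz continuity of the drift and \eqref{eq:growth}. If $g$ is not quasi-convex, there is a constant $c$ such that $g-c$ has the signs $-,+,-$ at three increasing points. The function $\psi(s,\cdot)(g-c)$ is a Gaussian convolution of $\psi(s',\cdot)(f-c)$. Such a convolution does not increase the number of sign changes, and it preserves the order of the signs when that number is unchanged \citep[Chapter 5, Theorem 3.1]{Karlin}. But $f-c$ has at most two sign changes, and if it has two, their order is $+,-,+$. This is a contradiction.
\end{proof}

\begin{lemma}[A convex score gives non-negative skewness]\label{lm:skew}
If the law of $\xi$ has a convex score and a finite third moment, then its third central moment is non-negative.
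\end{lemma}

\begin{proof}
Let $q=e^\ell$ be the density on $(z_*,\infty)$, let $\theta$ be the mean, and let $v_2$, $v_3$ be the central moments. The polynomial
\[
g(z):=(z-\theta)^2-(v_3/v_2)(z-\theta)-v_2
\]
satisfies $\E[g(\xi)L(\xi)]=0$ for every affine $L$. It has two real roots $z_1<z_2$. Moreover $z_1>z_*$, since otherwise $g(\xi)(\xi-z_2)$ would be almost surely positive.

Let $L$ be the affine function that agrees with $\ell'$ at $z_1$ and $z_2$. By convexity, $(\ell'-L)g\ge0$ on $(z_*,\infty)$. For $z_*<a<z_1$ and $b>z_2$, integration by parts and $g(a)>0$ give
\[
0\le\int_a^b(q'-Lq)\,g\,\rmd z\le q(b)g(b)-\int_a^b(g'+Lg)\,q\,\rmd z .
\]
Since $qg$ is integrable, we can let $b\to\infty$ along a sequence with $q(b)g(b)\to0$. Letting also $a\downarrow z_*$, we obtain $0\le-\E[g'(\xi)]=v_3/v_2$.
\end{proof}

\end{document}
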